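# On the structure of self-bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz functions with small certificates are self-bounding. We prove an approximate converse on every product probability space. If $f$ is $(a,b)$-self-bounding and $v=a\mathbb Ef+b$, then $f$ is within $\varepsilon\sqrt v$ in $L^2$ of a $1$-Lipschitz function whose certificates have mean size at most $K(\varepsilon)v$. Weakly self-bounding functions with non-negative increments are approximated in the same way by functions with weighted certificates, and in $L^1$ by suprema of sums to which Talagrand's convex distance inequality applies. The bound $K(\varepsilon)=\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ is optimal up to the logarithm in the exponent. A two-sided version characterizes the uniformly noise stable families of bounded variance.

**Key words:** self-bounding function, certificate, convex distance, noise stability.

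**AMS Subject Classification:** 60E15, 60C05, 28A35.

## 1 Introduction

Consider a vector $X=(X_1,\dots,X_n)$ of independent random variables with values in a measurable space $\mathcal X$, and a square-integrable random variable $Z=f(X)$. Two kinds of hypotheses are commonly used to show that $Z$ is concentrated. The entropy method uses local ones, which involve one coordinate at a time. Below, $f_i$ always stands for a measurable function that does not depend on $x_i$, and $Z_i=f_i(X)$.

**Definition 1.** *Let $a,b\ge0$. A non-negative function $f$ is* $(a,b)$-self-bounding *if, everywhere on $\mathcal X^n$,*
$$0\le f-f_i\le1\ \text{ for all } i,\qquad \sum_i(f-f_i)\le af+b .$$
*It is* weakly $(a,b)$-self-bounding *if $\sum_i(f-f_i)^2\le af+b$.*

These notions come from Boucheron, Lugosi and Massart [3], McDiarmid and Reed [15], and Maurer [14]. When $f_i\le f$, either condition gives
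$$\mathbb P\{Z\ge \mathbb EZ+t\}\le \exp\Big(-\frac{t^2}{2v+at}\Big),\qquad v=a\mathbb EZ+b ;$$
see [4]. Thus $\sqrt v$ is the scale on which they control $Z$.

Talagrand's convex distance inequality [17] uses a global hypothesis, which compares arbitrary pairs of points.

**Definition 2.** *A function $g$ has* weighted certificates *$\alpha_1,\dots,\alpha_n:\mathcal X^n\to[0,\infty)$ if*
$$g(x)-g(y)\le\sum_{i:\,x_i\ne y_i}\alpha_i(x)\qquad\text{for all }x,y\in\mathcal X^n. \tag{1}$$
*It has* certificates *$J(x)\subset\{1,\dots,n\}$ if (1) holds with $\alpha_i(x)=\mathbb 1_{i\in J(x)}$.*

The second property means that one coordinate can change $g$ by at most $1$, and that $g(y)\ge g(x)$ whenever $y$ agrees with $x$ on $J(x)$.

Passing from the global hypothesis to the local one is immediate. If $g_i$ is the infimum of $g$ over $x_i$, then (1) gives $0\le g-g_i\le\alpha_i$. In this way self-bounding functions generalize Talagrand's configuration functions. Boucheron, Lugosi and Massart [4] went further: they showed that the squared convex distance is weakly self-bounding, and deduced the convex distance inequality itself.

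We ask how much larger the local classes are. Local conditions at $x$ say nothing about which coordinates will matter after a few others have been changed, and examples such as the combinatorial entropies of [3] come with no evident small certificates. Our main result is that certificates nevertheless always exist, up to an arbitrarily small fraction of $\sqrt v$.

The letter $C$ denotes absolute constants, not necessarily the same at each occurrence, and
$$K(\varepsilon)=\exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big).$$
We write $E_i$ for integration over the $i$-th variable.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, let $Z=f(X)$ be square integrable, and let $v>0$ and $0<\varepsilon\le1/2$. In each of the following cases there is a measurable function $g$ that has the stated property and satisfies*
$$\mathbb E\big(Z-g(X)\big)^2\le\varepsilon^2v .$$

*(i) If $0\le f-f_i\le1$ for all $i$ and $\mathbb E\sum_i(Z-Z_i)\le v$, then $g$ has certificates with*
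$$\mathbb E|J(X)|\le K(\varepsilon)v .$$

*(ii) If $f_i\le f$ for all $i$ and $\mathbb E\sum_i(Z-Z_i)^2\le v$, then $g$ has weighted certificates with*
$$\mathbb E\sum_i\alpha_i(X)^2\le K(\varepsilon)v .$$

*(iii) If $\mathbb E\sum_i(Z-E_iZ)^2\le v$, then*
$$|g(x)-g(y)|\le\sum_{i:\,x_i\ne y_i}\big(\alpha_i(x)+\alpha_i(y)\big)\qquad\text{for all }x,y, \tag{2}$$
*where $\mathbb E\sum_i\alpha_i(X)^2\le K(\varepsilon)v$ and each $\alpha_i$ is a sum of non-negative functions of at most $C\varepsilon^{-2}$ variables.*

With $v=a\mathbb EZ+b$, part (i) covers all $(a,b)$-self-bounding functions, and part (ii) covers the weakly $(a,b)$-self-bounding functions with $f_i\le f$. Part (iii) needs only a bound on the Efron–Stein sum. The constant $K(\varepsilon)$ does not depend on $n$, on $v$ or on the distributions, and Section 2 shows that in (i) and (ii) it must grow exponentially in $\varepsilon^{-2}$.

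The theorem describes fluctuations of order $\sqrt v$. The function $g$ depends on the distribution of $X$, and nothing is claimed about large deviations of $Z-g(X)$.

The closest earlier results concern Boolean functions of bounded total influence, which correspond to bounded $v$ in part (i). Hatami [11] proved that such a function is approximately determined by a set of coordinates that depends on the input and has bounded mean size. For increasing functions on the biased cube, Friedgut [9] conjectured approximation by a disjunctive normal form of bounded width. Liu and Meng [13] proved this, and Filmus and Minzer [8] obtained the optimal width and an extension to decision lists. In that setting the bound of [8] is better than ours by the logarithm in the exponent. Feldman and Vondrák [7] approximate real-valued functions of bounded total $L^1$ influence on the uniform cube by juntas, with an error measured against the range of the function.

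Concentration inequalities are mostly used when $v$ is large. A sum of independent bits shows that boundedly many coordinates are then not enough. Part (i) gives certificates whose size is *linear* in $v$, at precision $\varepsilon\sqrt v$. Parts (ii) and (iii) also dispense with the $L^1$ bound on the increments, on which all the results just quoted depend.

Sections 2 and 3 contain consequences of Theorem 1. Section 4 reduces the theorem to a lemma, which is proved in Section 5.

## 2 Suprema and the convex distance

The functions constructed in Theorem 1 depend on each $x_i$ only through a finite measurable partition of $\mathcal X$, and (1) and (2) hold with "$x_i\ne y_i$" read as "$x_i$ and $y_i$ lie in different cells". We use this to bound the certificates uniformly, at the price of measuring the error in $L^1$.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), there is a function*
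$$g(x)=\max_{t\in\mathcal T}\Big(c_t+\sum_{i=1}^n\alpha_{t,i}\mathbb 1_{x_i\in B_{t,i}}\Big),$$
*with $\mathcal T$ finite, $B_{t,i}$ measurable and $\alpha_{t,i}\ge0$, such that*
$$\max_{t}\sum_i\alpha_{t,i}^2\le K(\varepsilon)v,\qquad \mathbb E|Z-g(X)|\le\varepsilon\sqrt v,\qquad g\ge\mathbb EZ-5\sqrt v/\varepsilon .$$
*Under the hypotheses of Theorem 1(i), one may take $\alpha_{t,i}\in\{0,1\}$.*

*Proof.* Put $\delta=\varepsilon/5$ and let $g_0,\alpha_i$ be given by the theorem with accuracy $\delta$. We identify points with their cells. The set $W=\{x:\sum_i\alpha_i(x)^2\le K(\delta)v/\delta^2\}$ has probability at least $1-\delta^2$. With $c=\mathbb EZ-\sqrt v/\delta$, define
$$g(y)=\max\Big(c,\ \max_{x\in W}\Big\{g_0(x)-\sum_{i:\,x_i\neq y_i}\alpha_i(x)\Big\}\Big).$$
This function has the required form. By (1), $c\le g\le\max(c,g_0)$, and the second inequality is an equality on $W$. Hence
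$$|g-g_0|\le(c-g_0)_++(g_0-c)_+\mathbb 1_{W^c}.$$
The Efron–Stein inequality gives $\operatorname{Var}Z\le v$, so $\mathbb E(g_0(X)-\mathbb EZ)^2\le4v$. Since $(s-t)_+\le s^2/(4t)$ for $t>0$, the first term has mean at most $\delta\sqrt v$. By Cauchy–Schwarz, the second has mean at most $3\delta\sqrt v$. Adding $\mathbb E|Z-g_0(X)|\le\delta\sqrt v$ finishes the proof. $\square$

For example, let $f$ be $(1,0)$-self-bounding with $v=\mathbb EZ\ge100/\varepsilon^2$. Then $g\ge v/2$, so whenever $g(x)\ge s\ge0$, this fact is certified by at most $2K(\varepsilon)s$ coordinates. Thus $f$ is within $\varepsilon\sqrt{\mathbb EZ}$ in $L^1$ of a function that is $1$-Lipschitz and certifiable in the usual combinatorial sense.

The convex distance is
$$d_T(x,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{y\in A}\sum_{i:\,x_i\ne y_i}\alpha_i .$$
For $f=d_T(\cdot,A)$, with $f_i$ the infimum over $x_i$, one has $\sum_i(f-f_i)^2\le1$; see [4, inequality (4)]. So sets that are far apart in convex distance are separated by a function satisfying the local condition. The next corollary is the converse, up to a set of small probability.

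**Corollary 2.** *Under the hypotheses of Theorem 1(ii), there is a set $W$ with $\mathbb P\{X\in W\}\ge1-\varepsilon$ such that, for every $x\in W$ and every non-empty $A\subset W$,*
$$f(x)\le\sup_Af+\varepsilon\sqrt v+\sqrt{K(\varepsilon^2/2)\,v}\ d_T(x,A).$$

*Proof.* Apply Corollary 1 with accuracy $\varepsilon^2/2$, and let $W=\{|f-g|\le\varepsilon\sqrt v/2\}$. Markov's inequality bounds the probability of $W^c$. If $t$ attains the maximum defining $g(x)$, then $g(x)-g(y)\le\sum_{i:\,x_i\ne y_i}\alpha_{t,i}$ for all $y$. Minimize this sum over $y\in A$. $\square$

We now show that the exponential growth of $K$ cannot be avoided.

**Proposition 1.** *Suppose $k=\lfloor1/(512\varepsilon^2)\rfloor\ge3$ and put $v=2k$. There is a $(0,v)$-self-bounding function $f$ of independent fair bits with the following property. If $g$ satisfies (1) and $\mathbb E(f(X)-g(X))^2\le\varepsilon^2v$, then*
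$$\mathbb E\sum_i\alpha_i(X)^2\ge\frac{2^k}{64k^2}\,v .$$

*Proof.* We smooth the familiar tribes example. Take $m=2^{k-3}$ blocks of $k$ bits, and let $r_j$ be the number of zeros in block $j$. Put
$$\rho_r=\frac{r!}{(2k)^r},\qquad \Phi=\sum_{j=1}^m\rho_{r_j},\qquad f=(1-\Phi)_+,$$
and let $f_i$ be the minimum of $f$ over $x_i$. The sequence $\rho_0,\dots,\rho_k$ decreases and $r\rho_{r-1}=2k\rho_r$. Therefore $\sum_i(f-f_i)\le2k\Phi\mathbb 1_{\Phi<1}\le 2k$. Also $\mathbb E\Phi\le m2^{-k}\sum_r2^{-r}\le1/4$, so $\mathbb Ef(X)\ge3/4$.

Obtain $Y$ from $X$ by filling a uniformly chosen block with ones. Then $f(Y)=0$. The density of $Y$ is $8$ times the number of full blocks, so its $L^2$ norm is at most $3$. Since $\varepsilon\sqrt v\le1/16$,
$$\frac12\le\mathbb E\big(g(X)-g(Y)\big)\le\frac1m\sum_i\mathbb E\alpha_i(X)\le\Big(\frac km\,\mathbb E\sum_i\alpha_i(X)^2\Big)^{1/2}.\qquad\square$$

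## 3 Noise stable functions

Write $D_i=I-E_i$ and $D_T=\prod_{i\in T}D_i$. We use the Hoeffding decomposition $f=\sum_T\varphi_T$, in which $\varphi_T$ depends only on $x_T$ and $E_i\varphi_T=0$ for $i\in T$. Its terms are orthogonal, and
$$\mathbb E\sum_i(Z-E_iZ)^2=\sum_T|T|\,\mathbb E\varphi_T^2 .$$

Let $X^\rho$ be obtained by resampling each coordinate of $X$ independently with probability $\rho$. Following Benjamini, Kalai and Schramm [1], call a family of functions *uniformly noise stable* if $\mathbb E(f(X)-f(X^\rho))^2\to0$ as $\rho\to0$, uniformly over the family. The members may live on different product spaces. For sets in the uniform cube or in Gaussian space, Mossel and Neeman [16] relate noise stability to correlation with half-spaces after a random restriction. Theorem 1 gives a description by approximation, valid for all product measures.

**Corollary 3.** *A family of functions of variance at most $1$ is uniformly noise stable if and only if the following holds. For every $\varepsilon>0$ there is $L<\infty$ such that each member is within $\varepsilon$ in $L^2$ of a function satisfying (2) with $\mathbb E\sum_i\alpha_i(X)^2\le L$.*

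*Proof.* We have
$$\mathbb E\big(f(X)-f(X^\rho)\big)^2=2\sum_T\big(1-(1-\rho)^{|T|}\big)\mathbb E\varphi_T^2 .$$
If the family is uniformly noise stable, the choice $\rho=1/k$ shows that $\sum_{|T|>k}\mathbb E\varphi_T^2\to0$ uniformly as $k\to\infty$. It remains to apply Theorem 1(iii) to $\sum_{|T|\le k}\varphi_T$, with $v=k$ and a small enough accuracy.

Conversely, (2) bounds the Efron–Stein sum of $g$ by $2L$. The identity above then gives $\mathbb E(g(X)-g(X^\rho))^2\le4\rho L$. $\square$

When no value of a coordinate is rare, the weights can be made constant. On the scale $\sqrt v$, the hypotheses of the entropy method then reduce to the classical bounded differences condition.

**Corollary 4.** *Suppose that $\mathcal X$ is finite and that each $X_i$ takes each value with probability at least $p>0$. Under the hypothesis of Theorem 1(iii), there is a function $g$ with $\mathbb E(Z-g(X))^2\le\varepsilon^2v$ such that changing $x_i$ changes $g$ by at most a constant $c_i$, and*
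$$\sum_ic_i^2\le p^{-C/\varepsilon^2}K(\varepsilon)\,v .$$

*Proof.* A non-negative function of at most $d$ variables is bounded by $p^{-d}$ times its mean, and so is a sum of such functions. Take $c_i=2\max\alpha_i$ in (2). $\square$

## 4 Proofs

We first reduce to finite spaces. Given finite measurable partitions of the $n$ factors, replace $f$ and the $f_i$ by their conditional expectations given the cells, and merge each null cell with a cell of positive probability. All three hypotheses are preserved, and the $L^2$ error can be made arbitrarily small. So we assume that each $X_i$ ranges over a finite set $\mathcal X_i$ whose points have positive probability. We also assume $\mathbb EZ=0$. In all three cases,
$$\sum_T|T|\,\mathbb E\varphi_T^2\le v .$$

Fix an integer $d\ge2$. We prove the theorem with error $Cv/d$ and with $d^{Cd}$ in place of $K(\varepsilon)$. Taking $d=\lceil C\varepsilon^{-2}\rceil$ then gives the stated form.

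**Erasures.** Add a symbol $*$ to each alphabet. For $z\in\Omega=\prod_i(\mathcal X_i\cup\{*\})$, let $z\setminus S$ be $z$ with the coordinates in $S$ replaced by $*$, and put
$$\nabla_ig(z)=g(z)-g(z\setminus\{i\}).$$
Let $R$ contain each index independently with probability $1/d$, independently of $X$. Give $\Omega$ the law $\nu$ of $X\setminus R$, which is a product measure. For functions on $\Omega$, expectations, the operators $E_i,D_i$ and the norms $\|\cdot\|_p$ refer to $\nu$, and $\|\cdot\|=\|\cdot\|_2$.

Extend $\varphi_T$ by zero to points having a $*$ in $T$. The extension still satisfies $E_i\varphi_T=0$ for $i\in T$. Set $F=\sum_T\varphi_T$ on $\Omega$, so that $F(z)$ is the average of $f$ over the erased coordinates of $z$. By orthogonality,
$$\mathbb E\big(f(X)-F(X\setminus R)\big)^2=\sum_T\mathbb P\{T\cap R\ne\emptyset\}\,\mathbb E\varphi_T(X)^2\le v/d . \tag{3}$$

**A random repair.** We need to enforce bounds on $\nabla_jg$ while consulting only a few values of $g$. Repairing a function one coordinate at a time is standard in property testing [10; 12]. The idea of randomizing the repair so that it keeps a local structure is taken from the randomized shifts of Liu and Meng [13]. The operator below works for real values, arbitrary alphabets and variable bounds.

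Consider a single factor, with functions $\ell\le0\le u$ on it; we allow $u=\infty$. Write $\nabla g(s)=g(s)-g(*)$. With $\operatorname{med}$ denoting the median of three numbers, define the *excess*
$$e_g(s)=\nabla g(s)-\operatorname{med}\big(\ell(s),\nabla g(s),u(s)\big).$$
For $s\ne*$, the move $M_s$ changes only the value at $*$, replacing it by
$$g(*)+e_g(s)=\operatorname{med}\big(g(s)-u(s),\,g(*),\,g(s)-\ell(s)\big).$$
The move $M_*$ replaces each value $g(s)$ by
$$g(s)-e_g(s)=\operatorname{med}\big(g(*)+\ell(s),\,g(s),\,g(*)+u(s)\big).$$
Draw independent points $\xi_1,\xi_2,\dots$ from the law of the factor, up to the first time $N$ at which $\xi_N=*$. Put
$$Pg=M_{\xi_N}\cdots M_{\xi_1}g,\qquad A=\{\xi_1,\dots,\xi_N\}.$$
We write $\mathbb E_\omega$ for expectation over auxiliary randomness such as these draws.

**Lemma 1.** *The operator $P$ has the following properties.*

*(a) $\ell\le\nabla Pg\le u$, and $Pg=g$ if $\ell\le\nabla g\le u$. Moreover, $P$ preserves order and commutes with adding constants.*

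*(b) $\mathbb E_\omega\|Pg-Pg'\|^2\le\|g-g'\|^2$.*

*(c) Let $H\supset A$. Let $P'$ use the same draws and bounds $\ell',u'$ that differ from $\ell,u$ by at most $\beta$ on $H$, where equal infinite bounds differ by $0$. Then*
$$\max_H|Pg-P'g'|\le\max_H|g-g'|+2\beta .$$

*Proof.* Part (a) follows from the formulas for the moves.

For (b), put $h=g-g'$ and $t=e_g-e_{g'}$. The excess is a non-decreasing $1$-Lipschitz function of $\nabla g(s)$, so $t(s)$ lies between $0$ and $\nabla h(s)$. The point $*$ has mass $1/d$. Hence the expected change of $\|h\|^2$ in one move is
$$\frac1d\sum_s\nu(s)\Big[(h(s)-t(s))^2-h(s)^2+(h(*)+t(s))^2-h(*)^2\Big]=-\frac2d\sum_s\nu(s)\,t(s)\big(\nabla h(s)-t(s)\big)\le0 .$$
The squared distance is therefore a non-negative supermartingale, and we stop it at $N$.

For (c), let $\Delta=\max_H|g-g'|$. The median is $1$-Lipschitz for the maximum norm. By induction, the values at $*$ differ by at most $\Delta+\beta$ before the last move, while the other values are unchanged. After the last move, all values on $H$ differ by at most $\Delta+2\beta$. $\square$

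Now let $\ell_j\le0\le u_j$ be functions on $\Omega$. Define $P_j$ by applying $P$ on every line in direction $j$, with the same draws $\xi_{j,1},\dots,\xi_{j,N_j}$ on all these lines. Different directions use independent draws. A *sweep* applies each $P_j$ once, in a prescribed order.

With $A_j$ the set of draws in direction $j$, put
$$H(z)=\prod_j\big(\{z_j\}\cup A_j\big),\qquad [g](z)=\max_{H(z)}|g| .$$
Since $*\in A_j$, the set $H(z)$ contains every $z\setminus S$. Erasing coordinates one by one gives
$$|g(z)-g(z\setminus S)|\le\sum_{i\in S}[\nabla_ig](z). \tag{4}$$
Apply Lemma 1(c) to the lines through $y$ and $y\setminus\{i\}$, for $y\in H(z)$. This gives
$$[\nabla_iP_jg]\le[\nabla_ig]+2\max\big([\nabla_i\ell_j],[\nabla_iu_j]\big),\qquad i\ne j. \tag{5}$$
Applying it with $P'=P$ and $g'$ equal to the constant $g(*)$ gives
$$[\nabla_iP_ig]\le2[\nabla_ig]. \tag{6}$$

A *positive polynomial* will mean a finite sum $\gamma$ of non-negative terms $\gamma_T$, each depending only on the coordinates in a set $T$ with $|T|\le d$. Define, term by term,
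$$\gamma^\sharp=\sum_T\Big(\prod_{j\in T}S_j\Big)\gamma_T,\qquad S_jg(z)=g(z)+\sum_{k\le N_j}g(z_1,\dots,z_{j-1},\xi_{j,k},z_{j+1},\dots,z_n).$$
For fixed draws, $\gamma^\sharp$ is again a positive polynomial. Wald's identity gives $\mathbb E_\omega S_j=I+dE_j$. Consequently
$$[\gamma]\le\gamma^\sharp,\qquad \mathbb E_\omega\gamma^\sharp\le(2d)^d\,\mathcal N\gamma,\qquad\text{where }\ \mathcal N=\prod_j\frac{I+E_j}2 . \tag{7}$$
The operator $\mathcal N$ contracts every $L^p$ norm and preserves positive polynomials.

**Monotonicity under erasure.** The assumption $f_i\le f$ implies that $F$ is close to a function that erasures can only decrease. The next lemma is an analogue, for our order on $\Omega$, of the directed Poincaré inequality proved by Fei and Ferreira Pinto [6] on the uniform cube.

**Lemma 2.** *Let $u=1$ in case (i) and $u=\infty$ in case (ii). There is a function $F^+$ on $\Omega$ such that $0\le\nabla_iF^+\le u$ for all $i$ and $\|F-F^+\|^2\le v/d$.*

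*Proof.* Let $h_i(z)=F(z)$ if $z_i\ne*$. If $z_i=*$, let $h_i(z)$ be the average of $f_i$ over the erased coordinates. Then $0\le\nabla_ih_i\le u$, and Jensen's inequality gives
$$\sum_i\|F-h_i\|^2\le\frac1d\sum_i\mathbb E(Z-Z_i)^2\le\frac vd .$$

Put $\psi(t)=t-\operatorname{med}(0,t,u)$, so that $\psi$ is non-decreasing and $(\psi^2)'=2\psi$. For $\lambda>0$, let $g$ minimize
$$\|F-g\|^2+\lambda\sum_i\|\psi(\nabla_ig)\|^2 .$$
Then $F-g=\sum_i\sigma_i$, where $\sigma_i=\lambda\nabla_i^*\psi(\nabla_ig)$ and $\nabla_i^*$ is the adjoint of $\nabla_i$ in $L^2(\nu)$. Operators acting on different coordinates commute, so for $i\ne j$,
$$\langle\sigma_i,\sigma_j\rangle=\lambda^2\big\langle\nabla_j\psi(\nabla_ig),\ \nabla_i\psi(\nabla_jg)\big\rangle\ge0 .$$
Indeed, at each point both factors are non-negative multiples of $\nabla_i\nabla_jg$. It follows that $\sum_i\|\sigma_i\|^2\le\|F-g\|^2$.

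Since $\psi(t)(s-t)\le0$ for $0\le s\le u$, we also have $\langle\sigma_i,h_i-g\rangle\le0$. Hence
$$\|F-g\|^2=\sum_i\langle\sigma_i,F-g\rangle\le\sum_i\langle\sigma_i,F-h_i\rangle\le\|F-g\|\sqrt{v/d}.$$
Comparison with the zero function gives $\sum_i\|\psi(\nabla_ig)\|^2\le\|F\|^2/\lambda$. Any limit point of $g$ as $\lambda\to\infty$ may therefore serve as $F^+$. $\square$

The main work lies in the following lemma, which bounds the increments of an approximation at every point of $\Omega$.

**Lemma 3.** *(a) In all three cases, there are a function $G$ and positive polynomials $\gamma_i$ such that*
$$\|G-F\|^2\le Cv/d,\qquad|\nabla_iG|\le\gamma_i,\qquad\sum_i\|\gamma_i\|^2\le d^{Cd}v .$$

*(b) In case (i), there are a function $G$ and positive polynomials $\gamma_i$ such that*
$$\|G-F\|^2\le Cv/d,\qquad\mathbb 1_{\nabla_iG\ne0}\le\gamma_i,\qquad\sum_i\mathbb E\gamma_i\le d^{Cd}v .$$

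We postpone its proof to Section 5 and deduce the theorem.

*Proof of Theorem 1.* For (iii), take $G$ from Lemma 3(a) and set
$$g(x)=\mathbb E_R\,G(x\setminus R),\qquad\alpha_i(x)=(2d)^d\,\mathbb E_R\,(\mathcal N\gamma_i)(x\setminus R).$$
If $x$ and $y$ differ exactly on $S$, then $x\setminus(R\cup S)=y\setminus(R\cup S)$. Apply (4) at $x\setminus R$ and at $y\setminus R$, and average using (7). This proves (2). The error bound follows from (3) and Jensen's inequality. Each $\alpha_i$ is a positive polynomial, and $\mathbb E\alpha_i(X)^2\le(2d)^{2d}\|\gamma_i\|^2$.

For (i) and (ii), take $G$ from Lemma 3(b) and 3(a) respectively. Let $\Pi$ be a sweep with the constant bounds $\ell_j=0$ and $u_j=u$, where $u$ is as in Lemma 2. The operator $P_i$ enforces the bounds in direction $i$. The later operators keep them, because they preserve order and commute with adding constants. Together with (5) and (6), this gives
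$$0\le\nabla_i\Pi G\le u,\qquad[\nabla_i\Pi G]\le2[\nabla_iG].$$
Since $\Pi F^+=F^+$, Lemma 1(b) gives $\mathbb E_\omega\|\Pi G-F^+\|^2\le\|G-F^+\|^2\le Cv/d$.

Include $R$ in the auxiliary randomness, and put $g_\omega(x)=\Pi G(x\setminus R)$. By (3) and Lemma 2,
$$\mathbb E_\omega\mathbb E\big(Z-g_\omega(X)\big)^2\le Cv/d .$$
If $x$ and $y$ differ exactly on $S$, monotonicity gives $g_\omega(y)\ge\Pi G(x\setminus(R\cup S))$. Therefore, by (4),
$$g_\omega(x)-g_\omega(y)\le\sum_{i\in S}\min\big(u,\ 2[\nabla_iG](x\setminus R)\big). \tag{8}$$

In case (ii), take $g=\mathbb E_\omega g_\omega$. By (7) and (8), it satisfies (1) with twice the weights defined for (iii).

In case (i), inequality (8) shows that $g_\omega$ has the certificates $J_\omega(x)=\{i:\gamma_i^\sharp(x\setminus R)\ge1\}$. By (7),
$$\mathbb E_\omega\mathbb E|J_\omega(X)|\le(2d)^d\sum_i\mathbb E\gamma_i\le d^{Cd}v .$$
By Markov's inequality, there is an $\omega$ for which the squared error and the mean certificate size are both at most three times their averages. $\square$

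## 5 Proof of Lemma 3

We repair the low-degree part of $F$ by a sweep whose bounds depend on the point. The difficulty is visible in (5). A single coordinate $i$ may control the bounds of many other coordinates, and repairing those may destroy the bound for $i$. We therefore assign weights to the coordinates within each Hoeffding term, and split the function so that coordinates of smaller weight are always repaired first.

In this section, the sets $T$ and $U$ are non-empty and have at most $d$ elements. Put $F_0=\sum_T\varphi_T$, so that $\|F-F_0\|^2\le v/d$.

**Weights.** For a fixed index $j$ and a positive polynomial $\gamma=\sum_{T\ni j}\gamma_T$, write
$$\bar\gamma=\sum_{T\ni j}\ \sum_{U:\,j\in U\subset T}\mathbb E[\gamma_T\mid z_U].$$
Since $\bar\gamma\le2^d\prod_{k\ne j}\frac{I+E_k}2\,\gamma$, we have $\|\bar\gamma\|_p\le2^d\|\gamma\|_p$ for $p\ge1$. Define
$$q_j=\sum_{T\ni j}\varphi_T^2,\qquad v_j=\mathbb Eq_j,\qquad Q_U=\sum_{T\supset U}\mathbb E[\varphi_T^2\mid z_U].$$
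Then $\sum_jv_j\le v$ and $\bar q_j=\sum_{U\ni j}Q_U$. The *weight* of $j$ in $T\ni j$ is the following function of $z_T$:
$$w_{j,T}=\mathbb E[q_j\mid z_T]^{1/2}.$$
Grouping the terms of $q_j$ by their intersection with $T$ gives
$$\varphi_T^2\le w_{j,T}^2\le\sum_{U:\,j\in U\subset T}Q_U\le\bar q_j . \tag{9}$$

We use the convention $0/0=0$. For any $\{0,1\}$-valued functions $\theta_T$ of $z_T$, Cauchy–Schwarz and conditioning on $z_T$ give
$$\mathbb E\Big(\sum_{T\ni j}\frac{\theta_T\varphi_T^2}{w_{j,T}}\Big)^2\le\sum_{T\ni j}\mathbb E\,\frac{q_j\,\theta_T\varphi_T^2}{w_{j,T}^2}=\sum_{T\ni j}\mathbb E\,\theta_T\varphi_T^2 . \tag{10}$$

**Ordered decoupling.** We use a variant of decoupling by random partitions (see [5]). Let $\chi$ give the indices independent uniform colors in $\{1,\dots,d\}$. Call a set *rainbow* if its elements have distinct colors.

For each $T$ and $z_T$, list the elements of $T$ by non-decreasing weight, breaking ties by index. Let $\theta_T(z_T)=1$ if the $r$-th element has color $r$ for every $r$, and let $\theta_T(z_T)=0$ otherwise. Put
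$$F^\chi=\sum_Td^{|T|}D_T(\theta_T\varphi_T),\qquad c_j=\sum_{T\ni j}\frac{\theta_T\varphi_T^2}{w_{j,T}} .$$
Only rainbow sets contribute to these sums. The average of $\theta_T$ over $\chi$ is $d^{-|T|}$, and the terms of $F^\chi$ are orthogonal. Using also (10), we get
$$\mathbb E_\chi F^\chi=F_0,\qquad\|F^\chi\|^2\le d^{2d}v,\qquad\|\bar c_j\|^2\le4^dv_j . \tag{11}$$
Because $\nabla_jD_j=\nabla_j$ and $\varphi_T$ vanishes when $z_j=*$ for some $j\in T$,
$$\nabla_jF^\chi=\sum_{T\ni j}d^{|T|}D_{T\setminus\{j\}}(\theta_T\varphi_T).$$

**Lemma 4.** *Let $\Lambda^2=d^2(576d^4)^d$. For every coloring $\chi$,*
$$\sum_j\mathbb E\big(|\nabla_jF^\chi|-\Lambda\bar c_j\big)_+^2\le v/d^2 .$$
*Moreover, for any $j$ and any functions $h_T$ of $z_T$,*
$$\mathbb E\Big(\sum_{T\ni j}D_{T\setminus\{j\}}h_T\Big)^4\le144^d\,\mathbb E\Big(\sum_{T\ni j}h_T^2\Big)^2. \tag{12}$$

*Proof.* Fix $j$ and let $z'$ be an independent copy of $z$. Let $z^W$ equal $z'$ on $W$ and $z$ elsewhere. Set
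$$\Psi=\sum_{T\ni j}\Delta_T,\qquad\Delta_T=\sum_{W\subset T\setminus\{j\}}(-1)^{|W|}h_T(z^W).$$
Then $\mathbb E[\Psi\mid z]=\sum_{T\ni j}D_{T\setminus\{j\}}h_T$.

Let $\mathbb E^\circ$ denote the average over all ways of exchanging $z_k$ with $z_k'$ for $k\ne j$. These exchanges preserve the joint law. Exchanging coordinate $k$ reverses the sign of $\Delta_T$ if $k\in T$, and leaves it unchanged otherwise. Thus, under $\mathbb E^\circ$, the variable $\Psi$ is a polynomial of degree at most $d$ in independent signs, and
$$\mathbb E^\circ\Psi^2=\sum_T\Delta_T^2\le4^d\,\mathbb E^\circ\sum_Th_T^2 .$$
Bonami's inequality [2] states that the fourth moment of such a polynomial is at most $9^d$ times the square of its second moment. Hence
$$\mathbb E^\circ\Psi^4\le144^d\Big(\mathbb E^\circ\sum_Th_T^2\Big)^2, \tag{13}$$
and (12) follows by Jensen's inequality.

Now take $h_T=d^{|T|}\theta_T\varphi_T$, and put $\sigma^2=2^d\,\mathbb E^\circ\bar q_j$. This quantity is invariant under the exchanges, and $\mathbb E\sigma^2\le4^dv_j$. Since $\bar q_j$ is a positive polynomial, $\bar q_j\le\sigma^2$. By (9), $\sum_Th_T^2\le d^{2d}\sigma c_j$. So (13) gives
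$$\mathbb E^\circ\Psi^4\le(144d^4)^d\sigma^2(\mathbb E^\circ c_j)^2 .$$
In particular $\Psi=0$ where $\mathbb E^\circ c_j=0$. Elsewhere we use $(|t|-\lambda)_+^2\le t^4/\lambda^2$, and obtain
$$\mathbb E\big(|\Psi|-\Lambda\,\mathbb E^\circ c_j\big)_+^2\le\frac{(144d^4)^d\,\mathbb E\sigma^2}{\Lambda^2}\le\frac{v_j}{d^2}.$$
Finally, $\mathbb E[\Psi\mid z]=\nabla_jF^\chi$ and $\mathbb E[\mathbb E^\circ c_j\mid z]\le\bar c_j$. Apply Jensen's inequality and sum over $j$. $\square$

**Lemma 5.** *Fix $\chi$. Suppose that each $u_j\ge0$ is finite and does not depend on the other coordinates having the color of $j$. Apply to $F^\chi$ a sweep with bounds $-u_j,u_j$, in order of increasing color. The result $G^\chi$ satisfies*
$$\mathbb E_\omega\|G^\chi-F^\chi\|^2\le4d\sum_j\mathbb E\big(|\nabla_jF^\chi|-u_j\big)_+^2$$
*and*
$$|\nabla_iG^\chi|\le[u_i]+2\sum_{j:\,\chi(j)>\chi(i)}[\nabla_iu_j]. \tag{14}$$

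*Proof.* Just after $P_i$ is applied, the increment in direction $i$ is bounded by $u_i$ in absolute value. Applying (5) at each later step gives (14).

Let $e_j$ be the excess of $F^\chi$ in direction $j$, so that $|e_j|=(|\nabla_jF^\chi|-u_j)_+$. It vanishes when $z_j=*$. Since only rainbow sets occur in $F^\chi$, it does not depend on the other coordinates of color $\chi(j)$. Therefore
$$F_r=F^\chi-\sum_{j:\,\chi(j)=r}D_je_j$$
satisfies $\nabla_jF_r=\nabla_jF^\chi-e_j$ for every $j$ of color $r$, and is fixed by all the corresponding $P_j$. The terms $D_je_j$ of one color are orthogonal, so
$$\|F_r-F^\chi\|^2\le s_r^2:=\sum_{j:\,\chi(j)=r}\|e_j\|^2 .$$
Measure distances in the norm $(\mathbb E_\omega\|\cdot\|^2)^{1/2}$. By Lemma 1(b), processing color $r$ does not increase the distance to $F_r$. It therefore increases the distance to $F^\chi$ by at most $2s_r$. To conclude, note that $(2\sum_rs_r)^2\le4d\sum_rs_r^2$. $\square$

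*Proof of Lemma 3(a).* Take $u_j=\Lambda\bar c_j$. These bounds involve only rainbow sets, so Lemmas 4 and 5 give
$$\mathbb E_\omega\|G^\chi-F^\chi\|^2\le4v/d .$$
A term of $\bar c_j$ indexed by $(T,U)$ vanishes at $z_i=*$ if $i\in U$, and does not depend on $z_i$ otherwise. Hence
$$\nabla_iu_j=\Lambda\sum_{(T,U):\,\{i,j\}\subset U\subset T}\mathbb E\Big[\frac{\theta_T\varphi_T^2}{w_{j,T}}\ \Big|\ z_U\Big].$$

This is where the ordering is used. If $i,j\in T$, $\chi(j)>\chi(i)$ and $\theta_T=1$, then $w_{j,T}\ge w_{i,T}$. So each term above is at most the term of $u_i$ with the same index $(T,U)$. That index occurs for at most $d-1$ values of $j$. By (14) and (7),
$$|\nabla_iG^\chi|\le2d\,u_i^\sharp .$$

Let $G$ be the average of $G^\chi$ over the coloring and the draws. By (11), $\|G-F\|\le3\sqrt{v/d}$. By (7),
$$|\nabla_iG|\le\gamma_i:=2d\,\Lambda\,(2d)^d\,\mathbb E_\chi\,\mathcal N\bar c_i .$$
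This is a positive polynomial, and (11) gives $\|\gamma_i\|^2\le d^{Cd}v_i$. $\square$

*Proof of Lemma 3(b).* We first show that small weights contribute little, by adapting an argument of Bourgain from the appendix to [9]. In case (i), $|f-E_jf|\le1$ and $\mathbb E|Z-E_jZ|\le2\mathbb E(Z-Z_j)$. Averaging over the erased coordinates gives
$$\sum_j\|\nabla_jF\|_{4/3}^{4/3}\le\sum_j\|\nabla_jF\|_1\le2v .$$

Fix $\tau>0$ and $j$, and put
$$h_T=\varphi_T\mathbb 1_{w_{j,T}<\tau},\qquad m_j=\sum_{T\ni j}\mathbb Eh_T^2,\qquad\Phi=\sum_{T\ni j}D_{T\setminus\{j\}}h_T .$$
We have $\nabla_jF=D_jF$ and $\mathbb E[D_TF\mid z_T]=\varphi_T$. It follows that $\langle\nabla_jF,\Phi\rangle=m_j$. By (12) and the definition of the weights,
$$\mathbb E\Phi^4\le144^d\sum_{T\ni j}\mathbb E\,h_T^2q_j\le144^d\tau^2m_j .$$
Hölder's inequality gives $m_j\le\|\nabla_jF\|_{4/3}(144^d\tau^2m_j)^{1/4}$. Therefore
$$\sum_jm_j\le2\,(144^d\tau^2)^{1/3}\,v . \tag{15}$$

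Next we choose the coordinates to keep, in a way modeled on Hatami's construction [11]. Fix $\eta>0$, and call $U$ *active* at $z$ if $Q_U(z)\ge\eta$. Let $J^\chi(z)$ be the union of the active rainbow sets. Splitting $c_j$ according to whether $w_{j,T}<\tau$, we get
$$\bar c_j\le b_j+\frac1\tau\sum_{U\ni j,\ U\text{ rainbow}}Q_U,$$
where $\|b_j\|^2\le4^dm_j$ by (10).

For $U\ni j$, let $\kappa_U$ be the indicator that no set $W$ with $j\in W\subset U$ is active. It depends only on $z_U$. When $j\notin J^\chi$, the last sum is at most $\sum_{U\ni j}\kappa_UQ_U$. Grouping terms as in (9) gives
$$\mathbb E[\bar q_j\mid z_U]\le2^d\sum_{W:\,j\in W\subset U}Q_W,$$
which is at most $4^d\eta$ when $\kappa_U=1$. Hence
$$\mathbb E\Big(\sum_{U\ni j}\kappa_UQ_U\Big)^2\le\sum_{U\ni j}\mathbb E\,\kappa_UQ_U\,\bar q_j\le4^d\eta\,\mathbb E\bar q_j\le8^d\eta\,v_j .$$
We conclude that
$$\sum_j\mathbb E\,\bar c_j^{\,2}\,\mathbb 1_{j\notin J^\chi}\le2\cdot4^d\sum_jm_j+\frac{2\cdot8^d\eta}{\tau^2}\,v .$$
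In view of (15), we can choose first $\tau$ and then $\eta$, both of the form $d^{-Cd}$, so that the right-hand side is at most $v/(d\Lambda)^2$. Lemma 4 then yields
$$\sum_j\mathbb E\,(\nabla_jF^\chi)^2\,\mathbb 1_{j\notin J^\chi}\le4v/d^2 .$$

Apply Lemma 5 with $u_j=L\mathbb 1_{j\in J^\chi}$, where $L=\max_{j,z}|\nabla_jF^\chi(z)|$. These bounds are admissible because $J^\chi$ uses only rainbow sets. We obtain
$$\mathbb E_\omega\|G^\chi-F^\chi\|^2\le16v/d .$$

Let $\zeta_i=\sum_{U\ni i}\mathbb 1_{Q_U\ge\eta}$. This is a positive polynomial, and $\mathbb E\zeta_i\le2^dv_i/\eta$ by Markov's inequality. A set containing an erased coordinate is never active. So at a point where $\zeta_i=0$, erasing $i$ does not change the family of active sets, and we have $u_i=0$ and $\nabla_iu_j=0$ for all $j$. By (14) and (7),
$$\mathbb 1_{\nabla_iG^\chi\ne0}\le[\zeta_i]\le\zeta_i^\sharp .$$

Finally, repeat the construction independently $m=d^{2d+1}$ times, with new colorings and new draws. Let $G$ be the average of the $m$ resulting functions, and let $\gamma_i$ be the sum of the $m$ polynomials $\zeta_i^\sharp$. Then $\mathbb 1_{\nabla_iG\ne0}\le\gamma_i$. By (11), the average of the $m$ functions $F^\chi$ is at mean squared distance at most $v/d$ from $F_0$. Therefore
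$$\mathbb E_\omega\|G-F\|^2\le\frac{36v}d,\qquad\mathbb E_\omega\sum_i\mathbb E\gamma_i\le\frac{m(4d)^d}{\eta}\,v\le d^{Cd}v .$$
By Markov's inequality, some realization satisfies both bounds up to a factor of $3$. $\square$
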